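# The Memory Cost of State Augmentation: Locating the Limits of Learning with Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained reinforcement learning problems cannot in general be solved by maximizing a reward on the original state space. Known remedies add one state variable per constraint, so the augmented space is exponential in the number $m$ of constraints. This work asks how much augmentation is needed. For finite communicating processes with unknown dynamics, we construct a binary reward on a *polynomially* larger state space whose near-optimal policies are near-feasible and near-optimal, for any number of constraints. The construction extends to general convex long-run objectives. Under a continuity condition it gives an equivalence: an objective can be efficiently converted into a reward if and only if it can be planned for in polynomial time when the dynamics are known. In contrast, if the augmentation may not grow with the number of actions, then no reward avoids exponential growth. The necessary and sufficient memory is then $\Theta(m)$ bits at constant accuracy and $\Theta(m\log(1/\epsilon))$ bits at high accuracy $\epsilon$.

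## I. Introduction

An autonomous agent is usually given several requirements, whereas a reinforcement learning (RL) algorithm accepts one reward. Constrained reinforcement learning (CRL) states the requirements explicitly. Calvo-Fullana, Paternain, Chamon and Ribeiro [1] showed that weighted rewards cannot replace them: when two regions must be monitored, every weighting has an optimal policy that neglects one region. Their remedy is to add the Lagrange multipliers to the state of the Markov decision process (MDP). Later methods add budgets or accumulated violations [2]–[4]. These methods share a cost:

**(O1)** Known augmentations keep one variable per constraint. They enlarge the state space by a factor exponential in the number of constraints.

This cost looks unavoidable. The reward must be designed without knowing the dynamics, and the agent sees the whole augmented state. It would seem that the agent can ignore any constraint that the state is not recording. Existing theory does not settle the matter:

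**(O2)** The known limitations of rewards in CRL concern the original state space. They do not say what rewards can express with a given amount of added memory.

Our main contribution is that the exponential cost can be removed:

**(C1)** In finite communicating MDPs, CRL with any number of constraints reduces to maximizing one fixed reward on a polynomially larger state space (Theorem 1).

The added memory has logarithmically many bits. In general it is too small to hold a policy, or even one bit per constraint. The construction makes little use of the form of the objective, which leads to a characterization:

**(C2)** A convex long-run objective that depends regularly on the dynamics can be efficiently converted into a reward exactly when it can be planned for in polynomial time (Theorem 2).

The augmentation in (C1) grows with the number of actions. This is necessary, and when actions are too numerous the multipliers of [1] have the right size:

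**(C3)** Any augmentation whose size is independent of the number of actions needs exponentially many states in the number of constraints, however its reward is designed (Theorem 3).

### A. Related Work

Tasks that no Markov reward expresses are exhibited in [1], [5], [6], and the preferences that rewards can represent are axiomatized in [7]. Convex objectives can be optimized through a sequence of changing rewards [8]. The mechanism that changes them is then outside the MDP, and its memory is not counted. The closest fixed reward for average-reward CRL is that of Yu, Bae and Lee [4], who add the accumulated violation of one constraint to the state. The budget augmentation of [3] is polynomial for a constant number of constraints.

Our augmentations are probabilistic versions of reward machines [9]. Our notion of correctness is an approximate form of the optimality-preserving translations of Alur et al. [10], which were constructed for temporal logic objectives in [11]. We know of no earlier polynomial translation for arbitrarily many constraints, and no exponential lower bound for translations of CRL.

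Several tools come from elsewhere. Evaluating a circuit with an MDP goes back to Papadimitriou and Tsitsiklis [12] and to space-bounded interactive proofs [13]. The algebraic audit in Appendix V uses standard techniques from [14], [15]. Proof systems were proposed as incentives in [16] and as training signals in [17]. Rounding on a shifted grid is borrowed from Saks and Zhou [18]. The last step of our lower bound adapts the contact-set argument of the discrete Alexandrov–Bakelman–Pucci estimate [19].

## II. Constrained Reinforcement Learning with a Single Reward

Consider finite sets $\mathcal S$ and $\mathcal A$ of $S$ states and $A\ge2$ actions, and an unknown kernel $p(s'|s,a)$. The kernel has diameter at most the integer $D\ge1$ if any state can be reached from any other in expected time at most $D$. It is communicating if its diameter is finite. Let $\hat\mu_T$ be the empirical distribution of $(s_t,a_t)$ over $0\le t<T$. For a measure $\mu$ on $\mathcal S\times\mathcal A$, write $\mu(s)=\sum_a\mu(s,a)$ and define its imbalance

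$$\mathrm{imb}_p(\mu)=\sum_{s'}\Big|\mu(s')-\sum_{s,a}\mu(s,a)p(s'|s,a)\Big|.$$

Distributions with zero imbalance are the occupation measures. Given rewards $r_0,\dots,r_m:\mathcal S\times\mathcal A\to[0,1]$ and requirements $c_i\in[0,1]$, the CRL problem is

$$P^\star(p)=\max\big\{\langle\mu,r_0\rangle:\ \mathrm{imb}_p(\mu)=0,\ \langle\mu,r_i\rangle\ge c_i,\ i=1,\dots,m\big\},\tag{P-CRL}$$

where $\mu$ ranges over distributions. For feasible $p$, suboptimality and violation are both measured by the loss

$$\ell(p,\mu)=\max\Big\{P^\star(p)-\langle\mu,r_0\rangle,\ \max_{i\ge1}\big(c_i-\langle\mu,r_i\rangle\big)\Big\}.\tag{1}$$

More generally, a *task* is a string $x$ that specifies $\mathcal S$, $\mathcal A$, a class $\mathcal P$ of kernels and a loss $\ell(p,\mu)$. For CRL, $x$ lists rational $r_i$ and $c_i$, and $\mathcal P$ consists of the feasible kernels. We write $\mathcal P_D$ for the kernels in $\mathcal P$ of diameter at most $D$.

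**Definition 1.** An *augmentation* consists of a set $\mathcal Q$ of $N$ states, an initial state $q_0$, an update law $G(q'|q,s,a,s')$ and a real reward $R(q,s,a,s')$. None of these may depend on $p$. The augmented MDP has the fully observed state $(s,q)$ and the original actions. The augmentation *$\epsilon$-solves* a class of kernels if, for each $p$ in the class, every deterministic stationary policy that maximizes the long-run average of $R$ from all augmented states satisfies

$$\limsup_{T\to\infty}\ell(p,\hat\mu_T)\le\epsilon\quad\text{a.s.}$$

The guarantee must cover every optimal policy, since an RL algorithm may return any of them.

In all upper bounds, $1/\epsilon\ge2$ is an integer and

$$n=|x|+S+A+D+1/\epsilon .$$

The letter $C$ denotes constants that depend only on the family of tasks. We write $\bar R_T$ for the average of the first $T$ augmented rewards.

**Theorem 1.** *Consider a family of tasks with the following properties.*

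**(A1)** *The function $\ell(p,\cdot)$ has convex sublevel sets, and $|\ell(p,\mu)-\ell(p,\mu')|\le\frac12\|\mu-\mu'\|_1$.*

**(A2)** *There are a constant $C_0$ and a deterministic planner that takes $x,D,\epsilon$ and a rational array $\hat p$, and runs in time polynomial in $n$ and the length of $\hat p$. It returns a distribution $\mu$ with $\ell(p,\mu)\le\epsilon$ and $\mathrm{imb}_p(\mu)\le\epsilon$ for every $p\in\mathcal P_D$ such that $\|p-\hat p\|_\infty\le n^{-C_0}$.*

*Then one can construct from $x,D,\epsilon$, in time $n^C$, an augmentation with $N\le n^C$ states and a reward $R(q)\in\{0,1\}$ for which the following hold for every $p\in\mathcal P_D$.*

*(i) The optimal average reward is at least $1-\epsilon$ from every augmented state.*

*(ii) Under every policy, including randomized and history-dependent ones,*

$$\ell(p,\hat\mu_T)\le\epsilon+(1-\bar R_T)+o(1)\quad\text{a.s.}\tag{2}$$

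*In particular, the augmentation $2\epsilon$-solves $\mathcal P_D$.*

*Proof.* See Appendix I. ∎

**Corollary 1.** *CRL with any number of constraints is $\epsilon$-solved on $\mathcal P_D$ by an augmentation with $O(\log n)$ bits of memory.*

*Proof.* The loss (1) satisfies (A1). For (A2), maximize $\langle\mu,r_0\rangle$ subject to $\langle\mu,r_i\rangle\ge c_i$ and $\mathrm{imb}_{\hat p}(\mu)\le\epsilon/2$. This is a linear program. If $S\|p-\hat p\|_\infty\le\epsilon/2$, the imbalances of a distribution under $p$ and $\hat p$ differ by at most $\epsilon/2$. The solution of (P-CRL) is then feasible for the program, so the output has $\ell(p,\mu)\le0$ and $\mathrm{imb}_p(\mu)\le\epsilon$. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

Inequality (2) does not rely on exact optimization. A trajectory that loses $\delta$ in average reward adds at most $\delta$ to the bound on every constraint and on the objective. Neither strict feasibility nor unbiased rollouts are assumed. If the constraints can be met with a margin $\sigma\ge2\epsilon$, raising each $c_i$ by $2\epsilon$ gives exact almost sure feasibility at a further cost of at most $2\epsilon/\sigma$ in the objective.

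Theorem 1 concerns what rewards can express. It does not claim that a generic algorithm learns the augmented MDP quickly. Section III-C takes up that question.

### A. Audited State Augmentation

If $p$ were known, the designer could run the planner and pay the agent to follow its prescription. The augmentation can store neither $p$ nor the prescription. An optimal policy, however, is free to depend on $p$. We therefore leave the computation to the agent and occasionally make it prove that its last action was the prescribed one.

The planner is written as a Boolean circuit whose inputs compare transition probabilities with thresholds. An audit reduces a claim about an output of the circuit to a claim about one input. That claim is then tested on the environment. Two registers support this scheme. A random seed $u$ makes randomized prescriptions checkable. A shift $\xi\in\{0,\dots,M-1\}$ lets the agent move the thresholds away from the true probabilities, so that honest claims are rarely rejected.

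The agent sends a bit by playing, or not playing, one designated action. Algorithm 1 gives the update law, whose components and parameters are specified in Appendix I.

**Algorithm 1: Audited augmentation.** The reward is $1$ in work states and $0$ elsewhere. The initial state is $\mathrm{work}(0,1)$.

1. **Work$(\xi,u)$.** The agent plays $a$ at $s$. With probability $1-\eta$, move to $\mathrm{work}(\xi,u')$ with a fresh uniform $u'\in\{1,\dots,U\}$. Otherwise, begin an audit of the claim that $a$ is the action prescribed for $(s,u)$.
2. **Audit.** Retain $\xi$ and play one move of the audit per time step. On *pass*, go to $\mathrm{select}(0)$. On *fail*, go to penalty. On a statement about an input bit, begin the test of that bit.
3. **Test.** Count the relevant transitions until the test is complete. Go to $\mathrm{select}(0)$ if the result agrees with the statement, and to penalty otherwise.
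4. **Penalty.** Go to $\mathrm{select}(0)$ with probability $1/J$, and otherwise remain.
5. **Select$(\xi)$.** If the agent sends $1$, go to $\mathrm{select}(\xi+1\bmod M)$. If it sends $0$, go to $\mathrm{work}(\xi,u')$ with a fresh uniform $u'$.

## III. Discussions and Implications

### A. The Objectives that Rewards Can Express

Theorem 1 uses the objective only through (A1) and (A2). It therefore applies also to max-min fairness, to matching a prescribed distribution of states, and to other concave utilities that can be optimized efficiently. The computational assumption is essentially necessary.

**Theorem 2.** *Consider a family of tasks that satisfies (A1) and in which $\mathcal P$ contains all communicating kernels. Suppose that $|\ell(p,\mu)-\ell(p',\mu)|\le n^C\|p-p'\|_\infty$ for $p,p'\in\mathcal P_D$. The following are equivalent.*

*(a) Given $x,D,\epsilon$ and a rational $p\in\mathcal P_D$, a distribution with $\ell(p,\mu)\le\epsilon$ and $\mathrm{imb}_p(\mu)\le\epsilon$ can be computed in time polynomial in $n$ and the length of $p$.*

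*(b) Given $x,D,\epsilon$ alone, the rational tables of an augmentation that $\epsilon$-solves $\mathcal P_D$ can be computed in time polynomial in $n$.*

*Proof.* See Appendix II. ∎

Within this class, the only obstacle to designing a reward efficiently is the difficulty of planning with a known model.

### B. Multipliers and Memory

Multipliers have an advantage over audits: their number does not depend on $S$ or $A$. The method of [1] optimizes with the multipliers frozen, so it is not an instance of Definition 1. A discretized variant is, as a standard virtual-queue argument [20] shows.

**Proposition 1.** *CRL with $m$ constraints is $4\epsilon$-solved on $\mathcal P_D$ by an augmentation with at most $(11D/\epsilon^4)^m$ states.*

*Proof.* See Appendix IV. ∎

To show that exponential size is needed, we use a version of the monitoring problem of [1] with uncertain motion.

**Example 1** (*Monitoring with unreliable motion*). A state is a region $i\in\{0,\dots,m\}$ together with a bonus bit $b$. The agent must spend a fraction $1/(2m)$ of its time in each region $i\ge1$. Its objective reward is $r_0=\frac12(\mathbb I(i=0)+b)$. From any state, action $a$ leads to region $i\ge1$ with probability $(1+v_{a,i})/(2m)$, and to region $0$ otherwise. Independently, it sets $b=1$ with probability $f_a$. The vectors $v_a$ and the numbers $f_a$ are unknown.

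**Theorem 3.** *Let $m\ge1$.*

*(a) There is a CRL task with $m$ constraints, two states and $2^m$ actions for which every augmentation that $\epsilon$-solves $\mathcal P_4$ with $\epsilon<1/10$ has*

$$N\ge e^{m/128}/6 .$$

*(b) For every $\epsilon>0$, if Example 1 has sufficiently many actions, then every augmentation that $\epsilon$-solves $\mathcal P_{8m}$ has*

$$N\ge\big(144\,m\,\epsilon^{1/4}\big)^{-m}.$$

*Both bounds hold even if only strictly feasible kernels with positive entries must be solved.*

*Proof.* See Appendix III. ∎

Together with Proposition 1, part (a) gives $\Theta(m)$ bits at constant accuracy. Part (b) gives $\Theta(m\log(1/\epsilon))$ bits when $\epsilon\le(144m)^{-8}$. Between these regimes the bounds differ by a factor $O(\log m)$ in the number of bits. In part (a) we have $n=2^{O(m)}$, so the $O(\log n)$ bits of Corollary 1 are also optimal up to a constant factor.

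**Remark 1.** Every instance used in Theorem 3 has an optimal randomized policy with no memory at all. The exponential cost is that of making a good policy optimal for a reward without knowing the dynamics.

### C. Learning the Augmented Policy

The audit behind Theorem 1 detects a false claim with exponentially small probability, and compensates with an exponentially long penalty. A generic learner may therefore need exponential time. With $O(\log^2n)$ bits, all time scales become polynomial.

**Theorem 4.** *Under (A1) and (A2), there is an augmentation with $N\le n^{C\log n}$ states that satisfies (i) and (ii) of Theorem 1, and has two further properties for every $p\in\mathcal P_D$.*

*(iii) Under every policy, $\mathbb E\,\ell(p,\hat\mu_T)\le\epsilon+1-\mathbb E\bar R_T+n^C/\sqrt T$.*

*(iv) The reachable part of the augmented MDP is communicating, and its optimal bias function has span at most $n^C$.*

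*Proof.* See Appendix V. ∎

Take any RL algorithm whose regret is $\sqrt T$ times a polynomial in the span, the numbers of states and actions, and $\log T$, such as that of [22]. Run without modification on this MDP, it attains $\mathbb E\,\ell(p,\hat\mu_T)\le3\epsilon$ after $n^{O(\log n)}$ steps of one trajectory. It is told nothing about the constraints.

We have not obtained polynomial size and polynomial span together. Verifiers with logarithmic space are given in [15], but we could not transfer that bound to a setting in which the agent sees every coin as soon as it is drawn.

## IV. Conclusions

State augmentation has two regimes. When it may grow polynomially with the state and action spaces, logarithmic memory suffices for any number of constraints and for efficiently plannable convex objectives in general. When it may not, memory comparable to that of the Lagrange multipliers is necessary. Our polynomials have large degree, and the audits are not proposed as a practical method. Finding a simple reward of polynomial size and polynomial span remains open.

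## Appendix I: Proof of Theorem 1

Auxiliary notation is local to each appendix, except that Appendix V continues this one. Fix $p\in\mathcal P_D$ and set

$$M=S^2A+1,\quad \kappa=\frac{\epsilon}{4(D+1)SA},\quad \tau=\frac{SD}{\kappa^2},\quad \delta=\frac{\epsilon}{9M\tau},\quad U=\frac A\delta .$$

Sections A–C construct the components of Algorithm 1. Sections D and E prove (i) and (ii).

### A. A Stable Prescription

**Lemma 1.** *There are a rational $\rho\ge n^{-C}$, independent of $p$, and a polynomial-time algorithm that maps any $\hat p$ with $\|\hat p-p\|_\infty\le\rho$ to a distribution $\mu$ with*

$$\min_{s,a}\mu(s,a)\ge\kappa,\qquad \mathrm{imb}_p(\mu)\le\delta,\qquad \ell(p,\mu)\le\epsilon/2.\tag{3}$$

*Proof.* Take $\rho\le\delta/(2S)$ small enough for (A2) to apply with accuracy $\delta$, and let $\mu'$ be the planner's output.

For each $(s,a)$, consider the policy that plays $a$ at $s$ and elsewhere returns to $s$ in minimum expected time. Its occupation measure gives $(s,a)$ mass at least $1/(D+1)$. Averaging over $(s,a)$ gives an occupation measure with all entries at least $1/((D+1)SA)$. Linear programming therefore finds a distribution $\mu''$ with the same lower bound and $\mathrm{imb}_{\hat p}(\mu'')\le S\rho$. It has $\mathrm{imb}_p(\mu'')\le2S\rho\le\delta$.

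Put $\mu=(1-\epsilon/4)\mu'+(\epsilon/4)\mu''$. The first two claims follow, and (A1) gives $\ell(p,\mu)\le\delta+\epsilon/4\le\epsilon/2$. ∎

The next lemma shows that a trajectory which nearly follows the policy of $\mu$, with few interruptions, has frequencies close to $\mu$.

**Lemma 2.** *Let $\mu$ satisfy (3) and let $\pi(a|s)=\mu(s,a)/\mu(s)$. Let $\nu\ge0$ have total mass $|\nu|\le1$, and put $e=\sum_{s,a}|\nu(s,a)-\nu(s)\pi(a|s)|$. Then*

$$\big\|\nu-|\nu|\mu\big\|_1\le\tau\big(\mathrm{imb}_p(\nu)+\delta+2e\big).$$

*Proof.* Let $w(s)=\nu(s)/\mu(s)\le1/\kappa$ and $\nu'(s,a)=w(s)\mu(s,a)$. Then $\|\nu-\nu'\|_1=e$. The two measures have the same state marginal, so $\mathrm{imb}_p(\nu')\le\mathrm{imb}_p(\nu)+e$.

Let $w_-<w_+$ be consecutive values of $w$, and let $E=\{s:w(s)\ge w_+\}$. Let $\Phi_{\rm out}$ and $\Phi_{\rm in}$ be the one-step probability flows out of and into $E$ under $\mu$. For any measure, these two flows differ by at most its imbalance. Applying this to $\nu'$ and $\mu$ gives

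$$w_+\Phi_{\rm out}-w_-\Phi_{\rm in}\le\mathrm{imb}_p(\nu'),\qquad \Phi_{\rm in}\le\Phi_{\rm out}+\delta .$$

Some pair $(s,a)$ with $s\in E$ leaves $E$ with probability at least $1/D$, since otherwise the diameter would exceed $D$. Hence $\Phi_{\rm out}\ge\kappa/D$, and

$$w_+-w_-\le\frac D\kappa\Big(\mathrm{imb}_p(\nu)+e+\frac\delta\kappa\Big).$$

There are fewer than $S$ such gaps, so $\max w-\min w\le\tau(\mathrm{imb}_p(\nu)+e+\delta)$. Since $|\nu|$ is the $\mu$-average of $w$, we have $\|\nu'-|\nu|\mu\|_1\le\max w-\min w$. Adding $\|\nu-\nu'\|_1$ proves the claim. ∎

### B. The Circuit and Its Audit

Let $L=\lceil2/\rho\rceil$, and let $j=(s,a,s')$ index the entries $p_j$ of the kernel. Consider the following computation on bits $b_{j,k}$, $0\le k<L$.

1. Form $\hat p_j=L^{-1}\sum_kb_{j,k}$.
2. Compute $\mu$ by Lemma 1, and its policy $\pi$.
3. Choose actions $a(s,u)$, $1\le u\le U$, so that the fraction of seeds $u$ with $a(s,u)=a$ is within $1/U$ of $\pi(a|s)$.

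If a step fails, output arbitrary actions. This takes polynomial time. We can therefore construct in polynomial time a NAND circuit with $W\le n^C$ wires and inputs $b_{j,k}$ that has, for each $(s,u,a)$, a wire equal to $\mathbb I(a(s,u)=a)$. This is the wire audited in Step 1 of Algorithm 1.

**Definition 2.** An *audit with detection probability $\gamma$* is a finite acyclic game with one root per wire. At each internal node, either the agent sends a bit or chance moves. Each leaf is *pass*, *fail*, or a statement giving the value of one input. For every input of the circuit:

- From the root of a wire of value $1$, some strategy always reaches *pass* or a true statement.
- From the root of a wire of value $0$, every strategy reaches *fail* or a false statement with probability at least $\gamma$.

**Lemma 3.** *There is an audit with $O(W)$ nodes, depth $O(W)$ and $\gamma=2^{-W}$.*

*Proof.* Maintain a claim about the value of one wire, starting with the claim that the audited wire is $1$. A claim about an input is a leaf. At a gate, the agent announces values for its two predecessors, and fails if their NAND is not the claimed value. Otherwise a fair coin selects one announcement as the next claim. Truthful play preserves a true claim. If the claim is false and the agent does not fail, the next claim is false with probability at least $1/2$. At most $W$ gates are visited. ∎

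Given an audit of depth $d$ and detection probability $\gamma$, define in order

$$\beta=\frac{\epsilon\gamma\delta}4,\qquad H=\big\lceil2L^2M^2\ln(1/\beta)\big\rceil,\qquad B=d+1+H(D+1)+M,$$

$$\eta=\min\Big\{\delta,\frac{\epsilon}{2B}\Big\},\qquad J=\frac{2}{\eta\gamma\delta}.\tag{4}$$

### C. Reading the Dynamics

Define thresholds $\vartheta_{k,\xi}=(k+\xi/M)/L$. The test of input $(j,k)$ under shift $\xi$, where $j=(s,a,s')$, waits until $(s,a)$ has been played $H$ times. It returns $1$ if the fraction of these transitions that end in $s'$ exceeds $\vartheta_{k,\xi}$, and $0$ otherwise. Successive transitions from $(s,a)$ are independent with law $p(\cdot|s,a)$. The agent can thus delay a test but cannot alter its samples.

Define $b^\xi_{j,k}$ to be a *most likely result* of this test on $H$ independent samples. With this definition, a false statement about $b^\xi$ is contradicted with probability at least $1/2$ under every shift, even when $p_j$ is very close to a threshold.

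**Lemma 4.** *For every $\xi$, the array $\hat p$ formed from $b^\xi$ satisfies $\|\hat p-p\|_\infty\le\rho$. Moreover, there is a shift $\xi^\star$ under which each test returns $b^{\xi^\star}_{j,k}$ with probability at least $1-\beta$.*

*Proof.* If $|p_j-\vartheta_{k,\xi}|\ge1/(2LM)$, Hoeffding's inequality shows that the test returns $\mathbb I(p_j>\vartheta_{k,\xi})$ with probability at least $1-\beta>1/2$. The thresholds are spaced $1/(LM)$ apart. For each $j$, at most one pair $(k,\xi)$ therefore violates this distance condition.

For any shift, $\sum_k\mathbb I(p_j>\vartheta_{k,\xi})$ is within $1$ of $Lp_j$, and at most one of these indicators differs from $b^\xi_{j,k}$. Hence $|\hat p_j-p_j|\le2/L\le\rho$. There are only $M-1$ entries $j$, so some shift has no violation. ∎

Write $\mu^\xi$, $\pi^\xi$ and $a^\xi(s,u)$ for the objects computed from the input $b^\xi$. Each $\mu^\xi$ satisfies (3).

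Algorithm 1 is now fully specified, and it does not depend on $p$. A test state stores $\xi,j,k$, the stated bit and two counters bounded by $H$. Since $\ln(1/\gamma)\le W$, we have $H\le n^C$. The number of states and the lengths of all transition probabilities are therefore at most $n^C$.

### D. Attainability of the Reward

Consider the policy that selects $\xi^\star$, plays $a^{\xi^\star}(s,u)$ while working, and answers audits truthfully. In a test, it repeatedly travels to the tested state and plays the tested action, which takes expected time at most $H(D+1)$. From any augmented state it reaches a work state with shift $\xi^\star$ in finite expected time.

After that, each audit leads to the penalty with probability at most $\beta$. Each audit thus interrupts work for expected time at most $B+\beta J$. The expected number of audits begun in $T$ steps is at most $\eta T$. By (4), $\eta(B+\beta J)\le\epsilon$. The expected number of unrewarded steps is therefore at most $\epsilon T+O(1)$, which proves (i).

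### E. Guarantees for Arbitrary Policies

Fix any policy. We write $\lesssim$ for an inequality that holds up to $n^C/\gamma$ times a sum of at most $n^C$ error terms. Each term is $1/T$, or $|Z_T|/T$ for a martingale with $Z_0=0$ and increments bounded by $1$. The total error tends to zero almost surely and has expectation at most $n^C/(\gamma\sqrt T)$.

Call $t$ a *deviation* if $q_t=\mathrm{work}(\xi,u)$ and $a_t\ne a^\xi(s_t,u)$. Let $\bar e$ be the fraction of deviations among the first $T$ steps. We first show that $\bar e$ is small.

Define $\psi:\mathcal Q\to[0,1]$ as follows.

- At work and select states $\psi=0$, and at the penalty $\psi=1$.
- At a test state, $\psi$ is the probability, given the current counts, that the remaining samples produce a result contradicting the statement.
- At an audit leaf, $\psi$ equals its value at the next state. At other audit nodes it is the minimum over the agent's choices, or the average over chance moves.

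By Definition 2 and the choice of $b^\xi$, we have $\psi\ge\gamma/2$ at the root of every false claim. Conditionally on the history through $a_t$, it follows that

$$\mathbb E_t\big[\psi(q_{t+1})-\psi(q_t)\big]\ge\frac{\eta\gamma}2\,\mathbb I(t\text{ is a deviation})-\frac1J .$$

Summing over $t$ gives

$$\bar e\lesssim\frac{2}{\eta\gamma J}=\delta.\tag{5}$$

Fix $\xi$. Let $I_t$ indicate that $q_t$ is a work state with shift $\xi$, and define

$$\nu_\xi(s,a)=\frac1T\sum_{t<T}I_t\,\mathbb I(s_t=s,\ a_t=a).$$

Up to the permitted errors, $\nu_\xi(s')$ is the time average of $I_{t+1}\mathbb I(s_{t+1}=s')$, while $\sum_{s,a}\nu_\xi(s,a)p(s'|s,a)$ is the time average of $I_t\mathbb I(s_{t+1}=s')$. The sequence $I_t$ falls from $1$ to $0$ only when an audit begins. Hence

$$\mathrm{imb}_p(\nu_\xi)\lesssim\frac1T\sum_{t<T}|I_{t+1}-I_t|\lesssim2\eta\le2\delta .$$

At a work step $t\ge1$, the seed is uniform given $s_t$ and the earlier history. The prescribed actions therefore have the frequencies $\nu_\xi(s)\pi^\xi(a|s)$, up to martingale errors and a rounding error of $A/U$ in $\ell_1$. The actions played differ from them only at deviations. By (5),

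$$\sum_{s,a}\big|\nu_\xi(s,a)-\nu_\xi(s)\pi^\xi(a|s)\big|\lesssim2\bar e+A/U\lesssim3\delta .$$

Lemma 2 now gives $\|\nu_\xi-|\nu_\xi|\mu^\xi\|_1\lesssim9\tau\delta=\epsilon/M$.

Since $\sum_\xi|\nu_\xi|=\bar R_T$, the measure $\bar\mu=\sum_\xi|\nu_\xi|\mu^\xi+(1-\bar R_T)\mu^0$ is a convex combination of the $\mu^\xi$. Thus $\ell(p,\bar\mu)\le\epsilon/2$. The measure $\hat\mu_T-\sum_\xi\nu_\xi$ is nonnegative with mass $1-\bar R_T$, so

$$\tfrac12\|\hat\mu_T-\bar\mu\|_1\lesssim\epsilon/2+1-\bar R_T .$$

By (A1),

$$\ell(p,\hat\mu_T)\lesssim\epsilon+1-\bar R_T,\tag{6}$$

which proves (ii). Finally, under a stationary policy that is optimal from every state, each recurrent class has average reward at least $1-\epsilon$ by (i). Then (6) shows that the augmentation $2\epsilon$-solves $\mathcal P_D$. ∎

## Appendix II: Proof of Theorem 2

Assume (b). Given $p$, construct the augmented MDP. A deterministic stationary policy that is optimal from every state can be found in polynomial time by linear programming [21, Ch. 9]. Choose one of its recurrent classes that is reachable from the initial state, and compute the stationary distribution $\mu$ of $(s,a)$ on that class. It has zero imbalance. Since $\hat\mu_T\to\mu$ with positive probability, $\ell(p,\mu)\le\epsilon$. This proves (a).

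Assume (a). By Theorem 1 it suffices to verify (A2). Let $\|\hat p-p\|_\infty\le\rho$ with $p\in\mathcal P_D$ and $\rho\le1/(2SD)$. Linear programming gives a rational kernel $p'$ within $\rho$ of $\hat p$, and hence within $2\rho$ of $p$.

Fix a target state, and let $h\in[0,D]^{\mathcal S}$ be the minimum expected hitting times under $p$. At every other state, a minimizing action $a$ satisfies

$$h(s)=1+\sum_{s'}p(s'|s,a)h(s')\ge\frac12+\sum_{s'}p'(s'|s,a)h(s'),$$

because the two sums differ by at most $\rho SD$. Thus $p'$ has diameter at most $2D$. Apply (a) to $p'$ with accuracy $\epsilon/2$. Replacing $p'$ by $p$ changes the loss and imbalance of the output by at most $n^C\rho$. This is at most $\epsilon/2$ for $\rho=n^{-C_0}$ and $C_0$ large enough. ∎

## Appendix III: Proof of Theorem 3

### A. Forcing Indifference

In both hard tasks, each action $a$ has a parameter $f_a\in[f_-,f_+]$, and larger values improve the objective. The transition probabilities and expected rewards of the augmented MDP are continuous in $f$, and the set of possible transitions does not depend on $f$. Write $y$ for an augmented state and $Y=SN$ for the number of such states.

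**Lemma 5.** *There are a vector $f$ and nonempty action sets $F_y$ with the following properties.*

1. *At least $3A/4$ actions have $f_a=f_+$.*
2. *Each $y$ is either* poor*, meaning that $F_y=\{a\}$ with $f_a=f_-$, or else is* tied*, in which case $|F_y|\ge A/(4Y)$.*
3. *Every deterministic stationary policy that selects its action from $F_y$ at each $y$ is average-reward optimal from all states.*

*Proof.* Let $\theta=4Y/A$, and fix a discount factor $\alpha<1$. For a stationary policy $\pi$, call $\sum_y\pi(a|y)$ the *load* of $a$. Map $(f,\pi)$ to the set of pairs $(f',\pi')$ such that:

- $\pi'$ uses only actions that are optimal for the discounted problem with parameter $f$;
- $f'_a=f_+$ if the load of $a$ under $\pi$ is below $\theta$, and $f'_a=f_-$ if it is above $\theta$. At equality, $f'_a\in[f_-,f_+]$ is arbitrary.

This correspondence has nonempty convex values. Its graph is closed, because discounted optimal action values are continuous in $f$. Kakutani's theorem gives a fixed point $(f,\pi)$.

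The loads sum to $Y$, so at most $Y/\theta=A/4$ of them reach $\theta$. This gives property 1. If $\pi(\cdot|y)$ uses an action with $f_a=f_-$, let $F_y$ consist of that action. Otherwise all its probabilities are at most $\theta$, and we let $F_y$ be its support, which has at least $1/\theta$ elements. This gives property 2. Every selection from the sets $F_y$ is optimal for discount $\alpha$.

Now let $\alpha\to1$ along a sequence on which $f$ converges and the sets $F_y$ and $\{a:f_a=f_\pm\}$ are constant. Properties 1 and 2 hold in the limit. For a fixed deterministic policy, the recurrent classes do not depend on $f$, so its gain $g_f$ and bias $h_f$ are continuous in $f$. Its discounted value satisfies

$$\|(1-\alpha)V_{\alpha,f}-g_f\|_\infty\le2(1-\alpha)\|h_f\|_\infty .$$

Comparisons among the finitely many deterministic stationary policies therefore pass to the limit. Some such policy is average-reward optimal from all states [21], so property 3 follows. ∎

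### B. Constant Accuracy

Let $\mathcal S=\{0,1\}$ and $\mathcal A=\{0,1\}^m$. Set $r_0(s,a)=s$, $r_i(s,a)=a_i$, $c_i=1/2$ and $p(1|s,a)=f_a\in[1/4,3/4]$. The diameter is at most $4$, and the all-ones action is strictly feasible.

Suppose that $N<e^{m/128}/6$, and apply Lemma 5. Some action and its bitwise complement both have $f_a=3/4$. Mixing them equally is feasible, so $P^\star=3/4$.

For uniform $z\in\{0,1\}^m$ and any nonempty set $F$, concentration in Hamming distance [23, Prop. 2.1.1] gives

$$\mathbb P(z\in F)\,\mathbb P\big(\mathrm{dist}(z,F)\ge t\big)\le e^{-t^2/m}.$$

The probability that some tied set $F_y$ is at distance at least $m/8$ from $z$ is thus at most $4Y^2e^{-m/64}<1/2$. Hence there is a $z$ within distance $m/8$ of every tied set whose set $Z$ of zero coordinates has $|Z|\ge m/2$.

At each tied state select an action nearest to $z$. It has ones in at most a quarter of $Z$. By Lemma 5 the resulting policy is optimal. Consider a recurrent class that it reaches, and let $\varphi$ be the stationary mass of the poor states there. The objective is at most $3/4-\varphi/2$, so $\varphi\le2\epsilon$. The average of the constraint values over $i\in Z$ is then at most

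$$\frac14+\frac34\varphi\le\frac14+\frac32\epsilon<\frac12-\epsilon .$$

Some constraint is violated by more than $\epsilon$. This contradiction proves (a).

### C. High Accuracy

We show that many distinct augmented states are needed to represent the different multiplier vectors $\lambda\in[0,1]^m$.

Suppose that $N<N_0:=(144m\epsilon^{1/4})^{-m}$. Then $N_0>1$, so $\omega:=2m\sqrt\epsilon<1/8$. In Example 1 take actions $0,1,\dots,K$, where $K$ is large in terms of $m$ and $\epsilon$ only. Let

$$f_\pm=(1\pm\omega)/2,\qquad v_0=(\tfrac12,\dots,\tfrac12),\qquad v_a\in[-\omega,\omega]^m\ \text{ for }a\ge1 .$$

Action $0$ meets all constraints with margin $1/(4m)$. All transition probabilities are positive, and the diameter is at most $8m$.

**Step 1: Hiding the vectors $v_a$.** Let $k_{y,a}\in\mathbb R^Y$ be the law of the next augmented state from $(y,a)$ if $(v_a,f_a)$ were $(0,1/2)$. It depends only on the augmentation. For $a\ge1$, the true law lies entrywise between $(1-\omega)^2k_{y,a}$ and $(1+\omega)^2k_{y,a}$.

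We choose $v_1,\dots,v_K$ with two properties. First, every closed half-space with the origin on its boundary contains at most $0.6K$ of them. Second, for every $y$, every invertible $m\times m$ matrix $L$, every $m\times Y$ matrix $\Theta$ and every $t>0$,

$$\frac1K\#\big\{a\ge1:\|L(v_a-\Theta k_{y,a})\|_\infty\le t\big\}\le\frac{(t/\omega)^m}{|\det L|}+\frac1{15Y}.\tag{7}$$

To obtain them, draw the $v_a$ independently and uniformly from $[-\omega,\omega]^m$. Each half-space above has probability $1/2$. By comparing volumes, each event in (7) has probability at most $(t/\omega)^m/|\det L|$.

For fixed $y$, all these events are intersections of at most $2m$ half-spaces in the variable $(k_{y,a},v_a)\in\mathbb R^{Y+m}$. Such intersections cut out at most $(K+1)^{2m(Y+m+1)}$ subsets of any $K$ points. The symmetrization bound for empirical measures [24], whose proof needs independence but not identical distributions, bounds the expected largest deviation from the means by $O\big(\sqrt{m(Y+m)\log K/K}\big)$. Sum over $y$ and use $Y\le2(m+1)N_0$. For large $K$ the sum is below $1/(15Y)$, so suitable vectors exist.

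**Step 2: Potentials.** Apply Lemma 5, and remove action $0$ from the tied sets. For $K\ge20Y$, each still has at least $K/(5Y)$ elements. More than $0.6K$ of the actions $a\ge1$ have $f_a=f_+$, so the origin lies in the convex hull of their vectors $v_a$. Therefore $P^\star\ge\frac12(\frac12+f_+)$.

From now on, consider only pairs $(y,a)$ with $a\in F_y$ and with $y$ reachable from the initial state through such pairs. Any invariant distribution $\varrho$ on these pairs is a convex combination of stationary distributions of recurrent classes of deterministic selections [21]. Each such selection can be changed along a simple path outside its class, so that the class is reached with positive probability. It remains optimal by Lemma 5. Each class thus has loss at most $\epsilon$, and so does $\varrho$, because (1) is convex.

Let $\bar v$ and $\bar f$ be the $\varrho$-averages of $v_a$ and $f_a$. The loss bound gives

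$$\bar v_i\ge-2m\epsilon,\qquad (f_+-\bar f)+\frac1{2m}\sum_i\bar v_i\le2\epsilon .$$

Hence $|\bar v_i|\le4m^2\epsilon=\omega^2$ and $f_+-\bar f\le(m+2)\epsilon\le\omega^2$. Since $f_+-f_-=\omega$, the poor states have $\varrho$-mass at most $\omega$.

Let $\Delta\phi(y,a)$ be the expected one-step increment of a function $\phi$ of the augmented state. Let $\Delta_0\phi(y,a)$ be the same quantity under $k_{y,a}$. For any function $g$ on the pairs, linear programming duality gives $\max_\varrho\mathbb E_\varrho g=\min_\phi\max_{(y,a)}(g+\Delta\phi)$. There are therefore functions $\phi_i^\pm$ and $\chi$ such that, at every pair,

$$\sigma_i^\pm:=\omega^2\mp v_{a,i}-\Delta\phi_i^\pm\ge0,\qquad \Delta\chi\le\omega-\mathbb I(y\text{ is poor}).\tag{8}$$

**Step 3: Assigning a state to each multiplier.** For $\lambda\in[0,1]^m$ define

$$\psi_\lambda=\sum_i\lambda_i\phi_i^++\frac1\omega\sum_i(\phi_i^++\phi_i^-)+m\chi .$$

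Every action satisfies $-\lambda^\top v_a\le m\omega$. Thus (8) gives

$$\Delta\psi_\lambda+\frac1\omega\sum_i\sigma_i^+\le5m\omega-m\,\mathbb I(y\text{ is poor}).\tag{9}$$

Let $\Lambda_y$ be the set of $\lambda$ for which $y$ minimizes $\psi_\lambda$ among the states under consideration. For $\lambda\in\Lambda_y$, all possible increments of $\psi_\lambda$ from $y$ are nonnegative. Since $5\omega<1$, (9) shows that $y$ is tied. It also shows that, for every $a\in F_y$,

$$0\le\Delta\psi_\lambda\le5m\omega,\qquad \sum_i\sigma_i^+\le5m\omega^2 .$$

Because the increments are nonnegative, the entrywise comparison in Step 1 yields

$$|\Delta\psi_\lambda-\Delta_0\psi_\lambda|\le3\omega\,\Delta\psi_\lambda\le15m\omega^2.\tag{10}$$

Put $z_{a,i}=-\Delta_0\phi_i^+(y,a)$. Then $z_a=\Theta k_{y,a}$ for a matrix $\Theta$ that does not depend on $a$. Moreover, $(\Delta-\Delta_0)\phi_i^+=\omega^2-\sigma_i^+-(v_{a,i}-z_{a,i})$. Apply (10) to two vectors $\lambda,\lambda'\in\Lambda_y$ and subtract. Since $\psi_\lambda-\psi_{\lambda'}=\sum_i(\lambda_i-\lambda_i')\phi_i^+$, we obtain

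$$\big|(\lambda-\lambda')^\top(v_a-z_a)\big|\le(30+1+5)m\omega^2=36m\omega^2\quad\text{for all }a\in F_y.\tag{11}$$

**Step 4: Counting.** The compact sets $\Lambda_y$ cover the unit cube, so one has volume at least $1/Y$. Fix $\lambda^0$ in this set. Choose $\lambda^1,\dots,\lambda^m$ in it to maximize $|\det L|$, where $L$ has rows $\lambda^j-\lambda^0$. By Cramer's rule, every point of $\Lambda_y$ has the form $\lambda^0+\sum_jt_j(\lambda^j-\lambda^0)$ with $|t_j|\le1$. Hence $|\det L|\ge2^{-m}/Y$.

By (11), every action in $F_y$ is counted in (7) with $t=36m\omega^2$. Therefore

$$\frac1{5Y}\le(72m\omega)^m\,Y+\frac1{15Y},$$

which gives $Y\ge(12m\epsilon^{1/4})^{-m}/\sqrt8$. Since $Y=2(m+1)N$ and $2\sqrt8\,(m+1)\le12^m$, we obtain $N\ge N_0$. This contradiction proves (b). ∎

## Appendix IV: Proof of Proposition 1

Constraints with $c_i\le2\epsilon$ need no counter. Let $T_0=D/\epsilon$ and $Z=2mT_0/\epsilon^3$. The memory is a vector $z$ of nonnegative integers with $\|z\|_1\le Z+m$, called *full* if $\|z\|_1>Z$. At each step, draw Bernoulli variables $B_i$ and $X_i$ with means $c_i-2\epsilon$ and $r_i(s,a)$. The update and reward are

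$$z_i'=\big[z_i+B_i\,\mathbb I(z\text{ not full})-X_i\big]_+,\qquad R=r_0(s,a)-\epsilon^{-1}\mathbb I(z\text{ full}).$$

There are at most $\binom{Z+2m}{m}\le(11D/\epsilon^4)^m$ states.

Consider the following policy, restarted every $T_0$ steps. Draw a state from an optimal occupation measure, travel there, and then follow the stationary policy of that measure. Travel takes expected time at most $D$. From any starting state, the expected block averages of $r_0$ and $r_i$ are therefore at least $P^\star-\epsilon$ and $c_i-\epsilon$.

Let $\tilde z_i\ge z_i$ be the counter with the same draws in which $B_i$ is never suppressed. Let $\Sigma$ be the sum of $B_i-X_i$ over a block. During the block, $\tilde z_i$ either changes by $\Sigma$ or ends at a value at most $T_0$. We have $|\Sigma|\le T_0$, and the conditional mean of $\Sigma$ is at most $-\epsilon T_0$. Thus

$$\mathbb E\big[\tilde z_{i,\rm next}^2\mid\text{past}\big]\le\tilde z_i^2-2\epsilon T_0\tilde z_i+2T_0^2 .$$

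Telescoping bounds the long-run mean of $\tilde z_i$ by $T_0/\epsilon$ at block boundaries, and by $2T_0/\epsilon$ over all steps. By Markov's inequality, the memory is full for an expected fraction at most $\epsilon^2$ of the time. The optimal average of $R$ is therefore at least $P^\star-2\epsilon$ from every state.

On any recurrent class of an optimal policy, the average of $r_0$ is then at least $P^\star-2\epsilon$. The fraction of full steps is at most $\epsilon(1+2\epsilon)\le2\epsilon$. Finally, $z_i$ is bounded and $z_i'\ge z_i+B_i-X_i-\mathbb I(z\text{ full})$. Averaging shows that the average of $r_i$ is at least $c_i-4\epsilon$. ∎

## Appendix V: Proof of Theorem 4

We replace Lemma 3 by an audit with inverse polynomial detection probability.

**Lemma 6.** *There is an audit with $W^{O(\log W)}$ nodes, depth $O(W\log^2W)$ and $\gamma=1/(6W)$.*

*Proof.* Order the wires topologically, and let $w_1,\dots,w_W$ be their values. Put $k=\lceil\log_2W\rceil$, and give the wires distinct labels $e_i\in\{0,1\}^k$. Work over a prime field of size between $8kW$ and $16kW$. Let $\chi_i$ be the multilinear polynomial that is $1$ at $e_i$ and $0$ at the other Boolean points, and define

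$$F_j=\sum_{i\le j}w_i\chi_i .$$

The node $(j,z,v)$ claims that $F_j(z)=v$. The root for wire $i$ is $(W,e_i,1)$. At level $j=0$, the audit passes if $v=0$ and fails otherwise. At level $j\ge1$ there are two cases.

*Wire $j$ is an input.* The agent announces a bit $b$. With probability $1/(4W)$, the audit ends with the statement $w_j=b$. Otherwise it moves to $(j-1,z,v-b\chi_j(z))$.

*Wire $j$ is a gate with predecessors $i,i'$.* Let $\Gamma$ be the curve of degree at most two with $\Gamma(0)=z$, $\Gamma(1)=e_i$ and $\Gamma(2)=e_{i'}$. The agent announces bits $b,b'$ and a polynomial $g$ of degree at most $2k$. It fails unless the message is well formed and

$$g(0)=v-(1-bb')\chi_j(z),\qquad g(1)=b,\qquad g(2)=b'.$$

A uniform field element $t$ is then drawn, and the audit moves to $(j-1,\Gamma(t),g(t))$.

Announcing the true bits and $g=F_{j-1}\circ\Gamma$ preserves a true claim.

Suppose that the claim is false. At a gate, any $g$ that passes the checks differs from $F_{j-1}\circ\Gamma$. The two polynomials agree at no more than $2k$ points, so the next claim is false except with probability at most $1/(4W)$. At an input, a true announcement preserves falsity unless the audit stops, which has probability $1/(4W)$. A false announcement produces a false statement with probability $1/(4W)$. By induction, a false claim at level $j$ is detected with probability at least

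$$\frac1{4W}\Big(1-\frac1{4W}\Big)^j\ge\frac1{6W}.$$

A node, including a partly received message, stores $O(k)$ field elements. This is $O(\log^2W)$ bits, and gives the stated size and depth. ∎

Use this audit in Algorithm 1, with the parameters (4). Then $N\le n^{C\log n}$, while $1/\gamma$, $1/\eta$, $B$ and $J$ are all at most $n^C$. Appendix I proves (i) and (ii). Taking expectations in (6) proves (iii).

For (iv), fix a target $(s,\mathrm{work}(\xi,u))$. Let the agent complete all tests, select $\xi$, and travel toward $s$ while working. Each cycle from one work period to the next takes expected time at most $1/\eta+B+J$. In each new work period, the agent reaches $s$ before an audit with probability at least $1-\eta D\ge1/2$. The seed at that moment is $u$ with probability $1/U$. From any augmented state, the target is therefore reached in expected time at most

$$(2U+1)(1/\eta+B+J)\le n^C .$$

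The initial augmented state is such a target, so the reachable part of the MDP is communicating. Its average-reward optimality equation has a solution $(g^\star,h)$ with $g^\star\ge1-\epsilon>0$ [21]. At a maximizer $y^\star$ of $h$, that equation gives $R(y^\star)\ge g^\star$, so $y^\star$ is a work state. Under any action, $h$ increases in expectation by at most $g^\star-R\le1$ per step. Optional stopping along the route to $y^\star$ gives $h(y^\star)-h(y)\le n^C$ for every $y$. ∎
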